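# Lower Bounds for Inference in Principal Component Analysis of Linear Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard errors in principal component analysis of a linear time series contain a fourth cumulant term, which is usually handled by resampling. We study how far this or any other method can go. In each dimension $p\ge2$ we construct random invertible moving averages, of order proportional to the sample size $n$, whose samples are arbitrarily close in total variation to independent Gaussian data with the wrong covariance matrix. The error in that matrix is random, and its scale is any prescribed multiple of $n^{-1/2}$. The spectral densities are uniformly square integrable. The innovations are i.i.d. with bounded or Gaussian coordinates, and their law depends on the prescribed scale and accuracy but not on $n$. Consequently, take any confidence interval for an eigenvalue, a loading or a proportion of variation that has root-$n$ length for independent Gaussian data. For a suitable innovation law, its worst-case coverage is arbitrarily near zero. For moving averages of order at most $m\le n$, not necessarily invertible, with the same spectral bound and bounded eighth innovation moments, we show that the minimax rate for estimating the asymptotic variance is $(m/n)^{1/2}$. The lower bound holds even when the spectral density and the innovation law are known.

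## 1. Introduction

Principal component analysis (PCA) is often applied to time series, and its output is interpreted by asking which loadings differ from zero. Zhang and Tong (2020), building on Hannan (1976), obtained the limiting distributions of the eigenvalues, the loadings and the proportion of variation for a linear process with a square integrable spectral density. Their asymptotic covariance has two terms. The first is a functional of the spectral density, and the second involves the fourth cumulants of the innovations. They estimate the first directly, and recommend the moving block bootstrap when the second cannot be neglected. This raises two questions. Can any method handle the second term uniformly under such assumptions? How accurately can it be estimated?

Earlier work on this term concerns particular methods. Taniguchi (1982) and Fragkeskou and Paparoditis (2016) estimate it, Shao (2009) avoids it by self-normalisation, and Zhang, Paparoditis and Politis (2021) reproduce it by a wild bootstrap. Kreiss, Paparoditis and Politis (2011) show that the autoregressive sieve bootstrap can get it wrong. We know of no earlier lower bound for it that applies to all methods.

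The usual impossibility theorems rely on uncontrolled tails (Bahadur and Savage, 1956) or on an unknown spectral density (Pötscher, 2002). The work closest to ours is that of Bickel and Bühlmann (1996, 1997). They showed that the closure of the moving averages contains non-ergodic Poisson sums of stationary processes. Their approximation holds the number of observations fixed and lets the innovation law vary. It therefore leaves open what happens for one light-tailed law as $n\to\infty$. With such a law, spreading out the filter makes a fixed number of observations nearly Gaussian (Mallows, 1967), but we have to control all $n$ observations together.

We prove that a fixed innovation law and an invertible filter of order $O(n)$ suffice to imitate independent Gaussian data with the wrong covariance matrix. The difficulty is that each observation of the hidden innovation sequence has a fixed chance of being non-Gaussian, and the filter has only $O(n)$ coefficients with which to conceal this. Our main tool is a determinant inequality in which only the fourth powers of the matrix entries appear. The same inequality gives the minimax rate for the asymptotic variance.

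The paper is organised as follows. Section 2 proves the approximation theorem, and Section 3 applies it to intervals and tests. Section 4 gives the minimax rate and shows that uniformly valid inference is possible for orders $o(n)$. Section 5 concludes. The determinant inequality is proved in the Appendix.

## 2. An approximation theorem

Fix $p\ge2$ and let
$$X(t)=\sum_{j=0}^m G(j)e(t-j),\tag{1}$$
with real $p\times p$ matrices $G(j)$. Write $\Gamma(s)=\mathrm E\{X(t+s)X(t)^T\}$, $\Gamma=\Gamma(0)$ and $f(\omega)=(2\pi)^{-1}\sum_s\Gamma(s)e^{-\mathrm is\omega}$. We observe $X(1),\dots,X(n)$, with sample covariance matrix $C_n$.

**Assumption 1.** The $e(t)$ are i.i.d. with law $F$, mean zero, identity covariance matrix and $\mathrm E|e(t)|^8<\infty$.

**Assumption 2.** $\Gamma$ is nonsingular and $\int_{-\pi}^{\pi}[\operatorname{tr}\{\Gamma^{-1}f(\omega)\}]^2d\omega\le p^2$.

For white noise the integral equals $p^2/(2\pi)$. Let $\mathcal M(m,F,\mathcal G)$ be the class of processes (1) that satisfy both assumptions and have $\Gamma\in\mathcal G$. Let $\mathcal M^\circ(m,F,\mathcal G)$ be its invertible members, those with $\det\sum_jG(j)z^j\ne0$ for $|z|\le1$.

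For $0<\eta\le1$, let $S$ take the values $1,-1,0$ with probabilities $\eta/2,\eta/2,1-\eta$. Our lower bounds use only the laws
$$F_\eta=\text{law of }(\eta^{-1/2}S,Z_2,\dots,Z_p),$$
where the $Z_i$ are independent standard normal variables, independent of $S$.

Matrix norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a power series $u(t)=\sum_\alpha u_\alpha t^\alpha$ in $N$ variables, put $\|u\|_H^2=\sum_\alpha\alpha!\,|u_\alpha|^2$, with the corresponding inner product. We use three standard facts (Bargmann, 1961; Folland, 1989).

* **(H1)** For a sub-Gaussian vector $Y$, let $u_Y(t)=e^{-t\cdot t/2}\,\mathrm Ee^{t\cdot Y}$. If $\|u_Y\|_H<\infty$, its coefficients are the Hermite coefficients of the density of $Y$ with respect to $\mathcal N(0,I)$. Hence $d_{TV}(Y,Y')\le\frac12\|u_Y-u_{Y'}\|_H$.
* **(H2)** For real vectors, $\langle(b\cdot t)^j,(b'\cdot t)^j\rangle=j!\,(b\cdot b')^j$. A form of degree $j$ with coefficient tensor $T$ has norm at most $\sqrt{j!}\,\|T\|_F$.
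* **(H3)** For complex symmetric $P,P'$ of norm less than one, $\langle e^{t^TPt/2},e^{t^TP't/2}\rangle=\det(I-P\overline{P'})^{-1/2}$.

**Lemma 1.** *Let $A$ be real and symmetric, with zero diagonal and $\|A\|\le1/6$. Let $D=\operatorname{diag}\{\varphi_i(Z_i)\}$, where the $Z_i$ are independent standard normal variables. Suppose that each $\varphi_i:\mathbb R\to\mathbb C$ is 1-Lipschitz, with $|\varphi_i|\le1$ and $\mathrm E\varphi_i(Z_i)=0$. Then*
$$\mathrm E\,|\det(I-DA)|^{-1/2}\le\exp\Big(2\sum_{i,j}A_{ij}^4\Big).$$

The next lemma uses the second moment method (Ingster and Suslina, 2003). Throughout, $\varepsilon$ is uniform on $\{-1,1\}^r$.

**Lemma 2.** *Let $B(x)$ be a real matrix with $N$ rows that depends linearly on $x\in\mathbb R^r$. Suppose that each of its rows and columns has length at most $|x|/\sqrt r$, and that $\|B(\varepsilon)\|\le1$ always. Let $b_s$ be the columns of $B(\varepsilon)$, and let*
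$$\Lambda(y)=1+\sum_{j\ge2}\frac{\beta_jy^{2j}}{2^jj!},\qquad \beta_j\in\mathbb C,\quad|\beta_j|\le a^j.$$
*There are absolute constants $c_0,C_0>0$ such that, if $a\le c_0$ and $a^4N/r\le c_0$, then*
$$\Big\|\mathrm E\prod_s\Lambda(b_s\cdot t)-1\Big\|_H^2\le C_0a^4N/r.$$

*Proof.* We first write $\Lambda$ as a Gaussian scale mixture with a complex mixing variable. Let $\Theta$ have density
$$\frac1{2\pi}\Big\{1+2\operatorname{Re}\sum_{j\ge2}\beta_j(3a)^{-j}e^{-\mathrm ij\vartheta}\Big\}\ge\frac1{3\pi},\qquad0\le\vartheta\le2\pi.$$
Then $d=3ae^{\mathrm i\Theta}$ has $\mathrm Ed=0$ and $\mathrm Ed^j=\beta_j$ for $j\ge2$, so $\Lambda(y)=\mathrm Ee^{dy^2/2}$. The quantile transform makes $\Theta$ a function of a standard normal variable, with Lipschitz constant at most $3\pi/\sqrt{2\pi}<4$. Thus $d/(12a)$ has the form required in Lemma 1.

Let $D$ be diagonal with independent copies of $d$, and write $B=B(\varepsilon)$. Then
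$$u:=\mathrm E\prod_s\Lambda(b_s\cdot t)=\mathrm E\exp(t^TBDB^Tt/2).$$
Take an independent copy $(\tilde\varepsilon,\tilde D)$ and put $W=B(\varepsilon)^TB(\tilde\varepsilon)$. By (H3),
$$\|u\|_H^2\le\mathrm E\,|\det(I-DW\overline{\tilde D}W^T)|^{-1/2}.$$
Take $c_0\le1/72$. Conditionally on $W$, apply Lemma 1 to $A=12a\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$ and the diagonal matrix $\operatorname{diag}(D,\overline{\tilde D})/(12a)$. By the Schur complement formula,
$$\|u\|_H^2\le\mathrm E\exp\Big\{4(12a)^4\sum_{s,s'}W_{ss'}^4\Big\}.\tag{2}$$

Now fix $\tilde\varepsilon$ and let $W(x)=B(x)^TB(\tilde\varepsilon)$. Each entry is a linear functional of $x$ of norm at most $r^{-1/2}$, and $\|W(x)\|_F^2\le N|x|^2/r$. Hence $\mathrm EW_{ss'}^2\le1/r$, and Khintchine's inequality gives
$$\sum W_{ss'}^2\le N,\qquad\mathrm E\sum W_{ss'}^4\le3N/r,\qquad\mathrm E\sum W_{ss'}^6\le15N/r^2.\tag{3}$$
The seminorm $\psi(x)=\{\sum W_{ss'}(x)^4\}^{1/4}$ is at most $N^{1/4}r^{-1/2}|x|$. In particular, $\psi(\varepsilon)^2\le\sqrt N$.

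A convex $L$-Lipschitz function of independent signs exceeds its mean by $y$ with probability at most $e^{-y^2/(8L^2)}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). Put $\psi_+=\{\psi(\varepsilon)-\mathrm E\psi(\varepsilon)\}_+$. Then $r\psi_+^2/(8\sqrt N)$ is stochastically smaller than a standard exponential variable $\mathcal E$. It follows that
$$\psi(\varepsilon)^4\le8\{\mathrm E\psi(\varepsilon)\}^4+8\sqrt N\psi_+^2$$
is stochastically smaller than $(24+64\mathcal E)N/r$. With $y=4(12a)^4N/r$, the right side of (2) is therefore at most $e^{24y}/(1-64y)=1+O(y)$ for small $c_0$. Finally, $\|u-1\|_H^2=\|u\|_H^2-1$. $\square$

We shall apply Lemma 2 to
$$\Lambda_{\eta,J}(y)=e^{-\eta J^2y^2/2}\{1+\eta(\cosh Jy-1)\},$$
which has no quadratic term. In the normalisation of Lemma 2, the coefficients of a product are the binomial convolution of those of its factors. Those of $\cosh Jy$ are at most $J^{2j}/j!\le e^{2J^2/a}(a/2)^j$. Hence the condition $|\beta_j|\le a^j$ holds in both of the following cases:
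$$\text{(i) }\eta\in\mathbb C,\ |\eta|\le e^{-2J^2/a};\qquad\text{(ii) }\eta=1,\ a=2J^2.\tag{4}$$

Next we define the random filter. With $w(j)=(1-|j|/r)_+$, put
$$g_x(j)=\frac{w(j)}r\sum_{\nu=1}^rx_\nu\Big(\cos\frac{2\pi\nu j}r+\sin\frac{2\pi\nu j}r\Big).$$
The Hartley transform is orthogonal, and $w(j)+w(j-r)=1$ for $0\le j<r$. Therefore
$$\frac{|x|^2}{2r}\le\sum_jg_x(j)^2\le\frac{|x|^2}r,\qquad \mathrm E\,g_\varepsilon(j)g_\varepsilon(j')=\frac{w(j)^2}r\mathbf 1(j=j')\ \text{ if }|j-j'|<r.\tag{5}$$
The transfer function of $g_\varepsilon$ is $r^{-1}\sum_\nu c_\nu\hat w(\omega-2\pi\nu/r)$. Here $\hat w\ge0$ is the Fejér kernel, and $c_\nu=\{(1-\mathrm i)\varepsilon_\nu+(1+\mathrm i)\varepsilon_{-\nu}\}/2$ has modulus one, with indices taken modulo $r$. The weights $r^{-1}\hat w(\omega-2\pi\nu/r)$ sum to one, so
$$\Big|\sum_jg_\varepsilon(j)e^{-\mathrm ij\omega}\Big|\le1.\tag{6}$$

Fix an integer $\ell\ge1$ and a number $J>0$, and take $r=\ell n$. Let $B(x)$ be block diagonal, with $p$ copies of the matrix $\{g_x(u-s)\}$, where $1\le u\le n$ and $-r<s\le n+r$. By (5) and (6), it satisfies the conditions of Lemma 2 with $N=pn$. Put
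$$Q(l)=r^{-2}\sum_jw(j)^2w(j+l)^2,\qquad c^2=\eta J^4nQ(0),$$
and note that $nQ(0)\le1$ and $nQ(0)\to2/(5\ell)$.

Let $\mathbf S$ have independent coordinates distributed as $S$, and let $Z\sim\mathcal N(0,I_{pn})$. Let $\Xi$ be block diagonal, with $p$ blocks $\pm I_n$ whose signs are independent and uniform. Take $\varepsilon,\mathbf S,Z,\Xi$ independent, and define
$$Y=JB(\varepsilon)\mathbf S+\{I-\eta J^2B(\varepsilon)B(\varepsilon)^T\}^{1/2}Z,\qquad Y'=(I+cn^{-1/2}\Xi)^{1/2}Z.$$
The next lemma says that sparse shocks passed through the filter look like a small random change of scale.

**Lemma 3.** *For all $\eta$ below a positive threshold depending on $p$ and $J$,*
$$\limsup_{n\to\infty}d_{TV}(Y,Y')\le C_p\,\eta J^4/\ell^2+C_{p,J}\,\eta^2.$$

*Proof.* We have $u_Y=\mathrm E\prod_s\Lambda_{\eta,J}(b_s\cdot t)$, and its Taylor coefficients are polynomials in $\eta$. Fix $a\le c_0$ with $a^4p\le c_0$. By Lemma 2 and (4), $\|u_Y\|_H$ is bounded on the complex disc $|\eta|\le e^{-2J^2/a}$, uniformly in $n$ and $\ell$. On the disc of half that radius, Cauchy's estimates give
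$$\|u_Y-1-\eta u'\|_H\le C_{p,J}|\eta|^2,\qquad u'=\mathrm E\sum_s\{\cosh(Jb_s\cdot t)-1-J^2(b_s\cdot t)^2/2\}.\tag{7}$$
By (H2), (3) and $|W_{ss'}|\le1$, the part of $u'$ of degree at least six has squared norm at most $15\cosh(J^2)N/r^2$. This tends to zero.

For the quartic part, write $b_s=\sum_\nu\varepsilon_\nu b_{s\nu}$, where $|b_{s\nu}|^2\le1/r$. Then
$$\mathrm E(b_s\cdot t)^4=3\{\mathrm E(b_s\cdot t)^2\}^2-2\sum_\nu(b_{s\nu}\cdot t)^4.$$
The last term is negligible, because
$$\Big\|\sum_{s,\nu}(b_{s\nu}\cdot t)^4\Big\|_H^2\le\frac{24}{r^2}\sum_{s,\nu,s',\nu'}(b_{s\nu}\cdot b_{s'\nu'})^2=\frac{24}{r^2}\mathrm E\|W\|_F^2\le\frac{24N}{r^2}\to0.$$
Write $t=(t_1,\dots,t_p)$ in blocks of length $n$. By (5),
$$\sum_s\{\mathrm E(b_s\cdot t)^2\}^2=\sum_{i=1}^p\sum_{u,v=1}^nQ(u-v)\,t_{iu}^2t_{iv}^2.$$
Since $|Q(l)-Q(0)|\le2|l|/r^2$, replacing $Q(u-v)$ by $Q(0)$ changes this polynomial by at most $C_pn^2/r^2$ in norm. Thus
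$$\Big\|\eta u'-\frac{c^2}{8n}\sum_i(t_i\cdot t_i)^2\Big\|_H\le C_p\eta J^4/\ell^2+o(1).\tag{8}$$

On the other side, $u_{Y'}=\prod_i\cosh\{c\,t_i\cdot t_i/(2\sqrt n)\}$. This is even in $c$, and by (H3) its norm is at most $2^{p/2}$ for complex $|c|\le1/2$. Cauchy's estimates show that it differs from $1+c^2(8n)^{-1}\sum_i(t_i\cdot t_i)^2$ by at most $C_pc^4\le C_pJ^8\eta^2$ in norm. Combine this with (7), (8) and (H1). $\square$

We can now state the main result.

**Theorem 1.** *Let $p\ge2$, $K>0$ and $\tau>0$. There exist $\eta\in(0,1)$ and an integer $m_0$, depending only on $p,K,\tau$, with the following property. For every sufficiently large $n$, there is a probability distribution on finitely many processes in $\mathcal M^\circ(m_0n,F_\eta,\{I\})$ such that:*

1. *each of these processes has $\Gamma(s)=0$ for $1\le|s|\le n$;*
2. *the mixture law of $X(1),\dots,X(n)$ is within $\tau$, in total variation, of the law obtained by drawing $h\sim\mathcal N(0,KI_p)$ once and then drawing $n$ independent observations from*
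$$\mathcal N\big(0,\operatorname{diag}(e^{h_1/\sqrt n},\dots,e^{h_p/\sqrt n})\big).$$

*Proof.* We shall choose an integer $\ell$, then an integer $k$, then $n$, and finally a small $\delta>0$. Put
$$r=\ell n,\qquad J^2=20K\ell,\qquad\rho=1/(2k),\qquad\eta=2/(kJ^2).$$

*Step 1: the processes.* Take $k$ independent copies of $g_\varepsilon$, delayed so that they become polynomials $g_1(z),\dots,g_k(z)$ of degree at most $2r-2$. By (6) and the Fejér–Riesz theorem, there is a real polynomial $\gamma$ of degree at most $2r-2$, with no zeros in $|z|\le1$, such that
$$|\gamma|^2=1-\rho\sum_\nu|g_\nu|^2\ge1/2\qquad\text{on }|z|=1.$$
Letting $z$ act as the backshift operator, set
$$\zeta(t)=\sqrt\rho\sum_{\nu=1}^kz^{2^{\nu+2}r}g_\nu(z)e_1(t)+\gamma(z)e_2(t).$$
Let $\Delta=2^{k+3}r$, $e_2^*=e_1$, and $e_i^*=e_i$ for $i\ge3$. Define
$$X_1(t)=\zeta(t),\qquad X_i(t)=\frac{\zeta(t-(i-1)\Delta)+\delta e_i^*(t)}{\sqrt{1+\delta^2}},\quad2\le i\le p.$$
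The order is at most $p\Delta=m_0n$, where $m_0=p2^{k+3}\ell$. Subtracting multiples of the first row shows that the determinant of the transfer function is a nonzero constant times $\gamma(z)$. So the process is invertible. (Completing a singular filter in this way is suggested by the theory of tall zero-free transfer functions; see Anderson and Deistler, 2008.)

The function $2\pi f_\zeta$ equals one plus $k(k-1)$ cross terms, each of modulus at most $\rho$. The Fourier coefficients of these terms lie within $2r$ of the numbers $(2^{\nu+2}-2^{\nu'+2})r$, which are distinct nonzero multiples of $8r$. Hence $\zeta$ has variance one and is uncorrelated at lags $1,\dots,n$, and $2\pi f_\zeta$ has mean square at most $1+k^2\rho^2=5/4$. This gives Assumption 2 with strict inequality at $\delta=0$, and so also for small $\delta$.

Further, $\Delta-n$ exceeds the order of $\zeta$, and $e_1$ enters $\zeta$ only at lags of at least $8r$. It follows that $\Gamma=I$ and that (1) of the theorem holds.

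Given the signs and the finitely many relevant values of $e_1$, the sample is Gaussian. Its mean and covariance are continuous in $\delta$, and at $\delta=0$ the covariance is at least $I/2$. For fixed $n$, the mixture law is therefore continuous in total variation at $\delta=0$. It suffices to prove (2) of the theorem for $\delta=0$, with some room to spare.

*Step 2: replacement.* Within the sample, the $k$ delayed filters in the $p$ coordinates use disjoint sets of innovations. Also, $\sqrt{\rho/\eta}=J/2$. Let $(B_\nu,\mathbf S_\nu,\Xi_\nu)$ be independent copies of $(B(\varepsilon),\mathbf S,\Xi)$, and define
$$Y^{(j)}=\frac J2\sum_{\nu>j}B_\nu\mathbf S_\nu+\mathcal N\Big(0,\ I-\rho\sum_{\nu>j}B_\nu B_\nu^T+\frac c{4\sqrt n}\sum_{\nu\le j}\Xi_\nu\Big),$$
where the Gaussian vector is drawn conditionally on the other variables. The sample, stacked coordinate by coordinate, has the law of $Y^{(0)}$.

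We replace one filter at a time, as in Lindeberg's method. Since $\eta J^2/4=\rho$, the vectors $Y^{(j-1)}$ and $Y^{(j)}$ have the laws of $Y/2+U$ and $Y'/2+U$. Here $U$ is independent of $Y$ and $Y'$, and has the law of
$$\frac J2\sum_{\nu>j}B_\nu\mathbf S_\nu+\mathcal N\Big(0,\ \frac34I-\rho\sum_{\nu>j}B_\nu B_\nu^T+\frac c{4\sqrt n}\sum_{\nu<j}\Xi_\nu\Big).$$
This covariance matrix is positive definite for large $n$, because $k\rho=1/2$. Lemma 3 now gives
$$\limsup_nd_{TV}(Y^{(0)},Y^{(k)})\le k\Big(\frac{C_p\eta J^4}{\ell^2}+C_{p,J}\eta^2\Big)=\frac{40C_pK}\ell+\frac{4C_{p,J}}{kJ^4}.$$
Choose $\ell$ so that the first term is below $\tau/4$. This fixes $J$, and the second term is below $\tau/4$ for all large $k$.

*Step 3: the Gaussian mixture.* Given the $\Xi_\nu$, the entries of $Y^{(k)}$ are independent, and those in block $i$ are $\mathcal N(0,1+h_i'/\sqrt n)$. The $h_i'$ are independent, each being $c/4$ times a sum of $k$ independent signs. Their variance is $kc^2/16\to J^2/(20\ell)=K$.

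By the central limit theorem, for large $k$ we can couple $h'$ with $h\sim\mathcal N(0,KI_p)$ so that $\limsup_n\mathrm E|h'-h|$ is as small as we wish. The Kullback–Leibler divergence between $n$ observations from $\mathcal N(0,1+x/\sqrt n)$ and $n$ observations from $\mathcal N(0,e^{y/\sqrt n})$ tends to $(x-y)^2/4$, locally uniformly. By Pinsker's inequality, this last replacement costs less than $\tau/4$ for large $k$ and $n$. The remaining $\tau/4$ allows for the choice of $\delta$. $\square$

Multiplying $X(t)$ by a nonsingular matrix preserves invertibility and Assumption 2. The theorem therefore applies to every covariance matrix.

## 3. Consequences for intervals and tests

Let $\mathcal G$ be a compact neighbourhood of $\Gamma_0$ in the positive definite matrices. Let $\theta(\Gamma)$ be real and twice continuously differentiable near $\mathcal G$, with symmetric gradient $M(\Gamma)$, and suppose that $M(\Gamma_0)\ne0$. When the eigenvalues are distinct, this covers every eigenvalue and the proportion of variation of the first $j<p$ components. It also covers every loading other than $\pm1$, under a local sign convention.

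**Corollary 1.** *Let $\tau>0$. The procedures below may be randomised.*

1. *Let $I_n$ be intervals whose lengths satisfy $\sqrt n|I_n|=O_P(1)$ under independent $\mathcal N(0,\Gamma)$ data, for each $\Gamma\in\mathcal G$. Then there are $\eta$ and $m_0$ such that*
$$\limsup_{n\to\infty}\ \inf_{\mathcal M^\circ(m_0n,F_\eta,\mathcal G)}\Pr\{\theta(\Gamma)\in I_n\}\le\tau.$$
2. *Consider tests of $\theta(\Gamma)=\theta(\Gamma_0)$. Suppose that their power against independent $\mathcal N(0,\Gamma_n)$ data has lower limit at least $\beta(q)$ whenever $\Gamma_n-\Gamma_0=O(n^{-1/2})$ and $\lim\sqrt n|\theta(\Gamma_n)-\theta(\Gamma_0)|\ge q$, where $\beta(q)\to1$ as $q\to\infty$. Then there are $\eta$ and $m_0$ such that*
$$\liminf_{n\to\infty}\ \sup_{\mathcal M^\circ(m_0n,F_\eta,\{\Gamma_0\})}\Pr(\text{rejection})\ge1-\tau.$$

*Proof.* Choose $L$ such that
$$LL^T=\Gamma_0,\qquad L^TM(\Gamma_0)L=\operatorname{diag}(\mu_1,\dots,\mu_p),\qquad|\mu_1|=\max_i|\mu_i|>0.\tag{9}$$
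Put $\Gamma_x=L\operatorname{diag}(e^{x_i})L^T$ and $\vartheta(x)=\theta(\Gamma_x)$, so that $\nabla\vartheta(0)=\mu$. On a small cube about zero, $\Gamma_x\in\mathcal G$ and $|\nabla\vartheta|\ge|\mu|/2$.

For part (1), draw $x$ uniformly from this cube. Multiply the random process of Theorem 1, taken with accuracy $\tau/3$, by $L\operatorname{diag}(e^{x_i/2})$. The true parameter is $\vartheta(x)$. Up to an error of $\tau/3$, the data are independent $\mathcal N(0,\Gamma_y)$ with $y=x+h/\sqrt n$.

Up to a further $o(1)$ in total variation, $y$ is uniform on the cube and independent of $h$. Under this law, $h$ is independent of $(y,I_n)$, and
$$\sqrt n\{\vartheta(x)-\vartheta(y)\}=-\nabla\vartheta(y)\cdot h+o_P(1).$$
Given $(y,I_n)$, the leading term is normal with variance at least $K|\mu|^2/4$. So, for any $q>0$, the upper limit of the average coverage is at most
$$\frac\tau3+\limsup_n\Pr(\sqrt n|I_n|>q)+\frac{2(q+2)}{|\mu|\sqrt{2\pi K}}.$$
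The middle term refers to independent Gaussian data with $y$ uniform, and does not depend on $K$. It tends to zero as $q\to\infty$, by Fatou's lemma and dominated convergence. Choose $q$ and then $K$.

For part (2), take $x=0$. By Fatou's lemma, the average rejection probability has lower limit at least $\beta(q)\Pr(|\mu\cdot h|\ge q)-\tau/3$. Again choose $q$ and then $K$. $\square$

Both conditions concern only independent Gaussian data. Direct, bootstrap and self-normalised procedures satisfy them whenever they behave as intended in that case. Part (2) includes tests of a zero loading, which Zhang and Tong (2020) use to select stocks.

The law $F_\eta$ must be allowed to depend on $\tau$. For one given law, the moment bound (10) below yields a conservative root-$n$ interval by Chebyshev's inequality. Its width comes from a prior bound on the innovations. Corollary 1 shows that the data cannot supply such a bound.

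## 4. Estimation of the asymptotic variance

For a process (1), the asymptotic variance of $\sqrt n\{\theta(C_n)-\theta(\Gamma)\}$ is
$$v=\sum_{|s|\le m}\operatorname{Cov}\{X(0)^TMX(0),\,X(s)^TMX(s)\},\qquad M=M(\Gamma).$$
For a loading or a proportion of variation, this is the variance given by Theorem 1 of Zhang and Tong (2020).

### 4.1. Block estimation

Divide the sample into $b=\lfloor n/m\rfloor$ consecutive blocks of length $m$, ignoring any remainder. Put
$$T_i=m^{-1/2}\sum_{t\in\text{block }i}\operatorname{vec}\{X(t)X(t)^T-\Gamma\},\qquad\hat T_i=T_i-\bar T.$$
The $\hat T_i$ do not involve $\Gamma$. Let $\hat\Gamma$ be a nearest point of $\mathcal G$ to $n^{-1}\sum_tX(t)X(t)^T$, and let $\hat M=M(\hat\Gamma)$. For $b\ge2$, define
$$\hat V=\frac1{b-1}\sum_{i<b}\big(\hat T_i\hat T_i^T+\hat T_i\hat T_{i+1}^T+\hat T_{i+1}\hat T_i^T\big),\qquad\hat v=\operatorname{vec}(\hat M)^T\hat V\operatorname{vec}(\hat M).$$
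For $b=1$, put $\hat v=0$. This is a block version of the flat-top estimator of Politis and Romano (1995).

**Lemma 4.** *For $1\le m\le n$, we have $\sup_{\mathcal M(m,F,\mathcal G)}\mathrm E|\hat v-v|\le C(m/n)^{1/2}$. The constant depends only on $p$, $\theta$, $\mathcal G$ and a bound on $\mathrm E|e(t)|^8$.*

*Proof.* Write the $m$ values of coordinate $j$ in a block as $A_j\mathbf e$, where $\mathbf e$ stacks the innovations. By Assumption 2 and Parseval's identity,
$$\|A_jA_j^T\|_F^2\le2\pi m\int f_{jj}^2\le Cm.$$
Hence $\|A_j^TA_{j'}\|_F^2\le Cm$ by the Cauchy–Schwarz inequality.

A centred quadratic form with matrix $A$ in these innovations has fourth moment at most $C\|A\|_F^4$. This follows by applying Burkholder's inequality once to the diagonal blocks and twice to the remaining terms. Therefore
$$\mathrm E|T_i|^4\le C.\tag{10}$$
The same argument applies to a block of any length. In particular, $\mathrm E\|\hat\Gamma-\Gamma\|\le Cn^{-1/2}$.

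The $T_i$ are 1-dependent, and $v=\operatorname{vec}(M)^TV\operatorname{vec}(M)$ with $V=\mathrm E(T_1T_1^T+T_1T_2^T+T_2T_1^T)$. So $V$ and $v$ are bounded, which settles the case $b=1$.

With $T_i$ in place of $\hat T_i$, the matrix $\hat V$ would be an average of 2-dependent terms with mean $V$ and bounded variance. Centring changes it by $O(b^{-1/2})$ in $L^1$, since $\mathrm E|\bar T|^2\le C/b$. Hence $\mathrm E\|\hat V-V\|\le Cb^{-1/2}$. The result follows because $M$ is bounded and Lipschitz on $\mathcal G$. $\square$

**Corollary 2.** *Let $m=o(n)$ and $v_*>0$, and let $z_*$ be the normal critical value for a given level. The interval $\theta(C_n)\pm z_*(\hat v_+/n)^{1/2}$ has asymptotically exact coverage, uniformly over the members of $\mathcal M(m,F,\mathcal G)$ with $v\ge v_*$.*

*Proof.* We have $\mathrm E|\bar X|^2\le C\sqrt m/n$, and the incomplete last block contributes variance $O(m/n)$. So, along any sequence of such processes,
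$$\sqrt n\{\theta(C_n)-\theta(\Gamma)\}=b^{-1/2}\sum_i\operatorname{vec}(M)^TT_i+o_P(1).$$
The leading term has variance $v+O(1/b)$. Apply (10), the Lyapunov central limit theorem for 1-dependent arrays (Berk, 1973) and Lemma 4. $\square$

### 4.2. A matching lower bound

**Theorem 2.** *There is $c_1>0$, depending only on $\theta$ and $\Gamma_0$, such that for all $2\le m\le n$ and every estimator $\tilde v$,*
$$\sup_{\mathcal M(m,F_1,\{\Gamma_0\})}\Pr\{|\tilde v-v|\ge c_1(m/n)^{1/2}\}\ge1/4.$$
*This remains true when the supremum is restricted to processes with one known spectral density. Hence the minimax risk $\inf_{\tilde v}\sup\mathrm E|\tilde v-v|$ over $\mathcal M(m,F_1,\mathcal G)$ is of exact order $(m/n)^{1/2}$.*

*Proof.* Let $r=\lfloor(m+4)/6\rfloor\ge m/7$. Let $g(z)$ be the filter $g_\varepsilon$, delayed to a polynomial of degree at most $2r-2$, and put $\phi(z)=(1+z)g(z^3)/2$. For $0\le\alpha<1$, choose a real polynomial $\gamma$ of degree at most $6r-5$ with $|\gamma|^2=1-\alpha^2|\phi|^2$ on the unit circle. Then
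$$\zeta(t)=\alpha\phi(z)e_1(t)+\gamma(z)e_2(t)$$
is white noise with variance one. With $L$ as in (9), set
$$X(t)=L\Big(\frac{\zeta(t)+\zeta(t-1)}{\sqrt2},\ \frac{\zeta(t)-\zeta(t-1)}{\sqrt2},\ e_3(t),\dots,e_p(t)\Big)^T.$$
This process has order at most $6r-4\le m$ and covariance matrix $\Gamma_0$. Its spectral density does not depend on $\alpha$ or $\varepsilon$, and $\operatorname{tr}(\Gamma_0^{-1}f)=p/(2\pi)$. Thus it belongs to the class.

Let $v_0$ be the value of $v$ at $\alpha=0$, where the process is Gaussian. For other $\alpha$, the value of $v$ differs from $v_0$ only by the fourth cumulant term. The only nonzero fourth cumulant is that of $e_1$, which equals $-2$. Put $\sigma=\sum_jg_\varepsilon(j)^2\ge1/2$. The coefficients of $\phi$ satisfy $\sum\phi_j^2=\sigma/2$ and $\sum\phi_j\phi_{j+1}=\sigma/4$. The coefficient of $e_1(0)^2$ in $\sum_tX(t)^TMX(t)$ is therefore
$$\alpha^2\{(\mu_1+\mu_2)\sigma/2+(\mu_1-\mu_2)\sigma/4\}=\alpha^2\sigma(3\mu_1+\mu_2)/4.$$
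Hence, for every $\varepsilon$,
$$v_0-v=\alpha^4\sigma^2(3\mu_1+\mu_2)^2/8\ge\alpha^4\mu_1^2/8.\tag{11}$$

The sample is a function of $\zeta(0),\dots,\zeta(n)$ and of independent Gaussian variables. After mixing over $\varepsilon$, the transform (H1) of this vector is $\mathrm E\prod_s\Lambda_{1,\alpha}(b_s\cdot t)$, where the $b_s$ are the columns of the Toeplitz matrix of $\phi$. By (4), (5) and (6), Lemma 2 applies with $N=n+1$ and $a=2\alpha^2$.

Take $\alpha^4=c_2(m/n)^{1/2}$ with a small absolute constant $c_2$. Then $a^4N/r\le224c_2^2$, so the mixture is within $1/2$ in total variation of the law at $\alpha=0$. The two error probabilities of any test between them sum to at least $1/2$. Together with (11), this proves the bound with $c_1=c_2\mu_1^2/16$. The last assertion follows from Lemma 4. $\square$

All the processes in this proof have the same spectral density, so the first term of the asymptotic variance is known exactly. The lower bound comes entirely from the fourth cumulant term.

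## 5. Conclusion

The central limit theorem of Zhang and Tong (2020) holds for each process that we have constructed. However, no choice of standard error or resampling scheme turns it into a uniformly valid root-$n$ procedure over their assumptions. This remains so when the spectral density is bounded in $L^2$, the filter is invertible, and the innovations are i.i.d. with a light-tailed law that does not change with $n$. A prior restriction is needed, for example on the size of the fourth cumulants or on the length of the filter. For moving averages of order $m\le n$, the asymptotic variance can be estimated uniformly consistently exactly when $m=o(n)$.

Two limitations should be noted. The constant $m_0$ in Theorem 1 is very large, so the theorem limits what can be guaranteed and does not predict behaviour on a particular data set. The processes in Theorem 2 are non-invertible and have a singular spectral density. We have not determined the minimax rate over invertible moving averages of order $o(n)$.

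## Appendix. Proof of Lemma 1

We embed $D$ in a Brownian martingale, in the spirit of Comets and Neveu (1995) and Eldan (2013), and construct a supermartingale.

Let $\xi_k$ be independent real Brownian motions, and put
$$d_k(s)=\mathrm E\{\varphi_k(\xi_k(1))\mid\xi_k(s)\},\qquad0\le s\le1.$$
Then $d_k(0)=0$ and $|d_k|\le1$. The martingale $d_k$ has differential $\sigma_k\,d\xi_k$, where $\sigma_k$ is complex and $|\sigma_k|\le1$. With $D=\operatorname{diag}\{d_k(s)\}$, define
$$R=A(I-DA)^{-1},\qquad\Psi=-\tfrac12\log|\det(I-DA)|,\qquad V=\sum_i|R_{ii}|^2+\sum_{i,j}|R_{ij}|^4.$$
The matrix $R$ is complex symmetric, and $\|R\|\le1/5$.

Let $\partial_k$ denote the real derivative with respect to $d_k$ in the fixed direction $\sigma_k$. Then
$$\partial_kR_{ij}=\sigma_kR_{ik}R_{kj},\qquad\partial_k^2R_{ij}=2\sigma_k^2R_{ik}R_{kk}R_{kj},\qquad\partial_k\Psi=\tfrac12\operatorname{Re}(\sigma_kR_{kk}).$$
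It follows that
$$\sum_k(\partial_k\Psi)^2\le V/4,\qquad\sum_k|\partial_k^2\Psi|\le V/2.\tag{12}$$

Put $T_{ij}=\{2\cdot\mathbf 1(i=j)+4|R_{ij}|^2\}\overline{R_{ij}}$, so that $\|T\|_F\le3\sqrt V$. We have $\partial_kV=\operatorname{Re}\{\sigma_k(RTR)_{kk}\}$ and
$$|\partial_k^2V|\le2|R_{kk}|\,|(RTR)_{kk}|+\sum_{i,j}\{2\cdot\mathbf 1(i=j)+12|R_{ij}|^2\}|R_{ik}|^2|R_{kj}|^2.$$
Here $\|RTR\|_F\le\frac3{25}\sqrt V\le\sqrt V/8$. The symmetric matrix $P=(|R_{ij}|^2)$ has row sums at most $1/25$, so $\operatorname{tr}P^2\le V$ and $\operatorname{tr}P^3\le V/25$. Therefore
$$\sum_k(\partial_kV)^2\le V/64,\qquad\sum_k|\partial_k^2V|\le\Big(\frac14+2+\frac{12}{25}\Big)V\le3V.\tag{13}$$

Let $\lambda(s)=(e^{2(1-s)}-1)/4$. Then $0\le\lambda\le2$, $\lambda(1)=0$ and $\lambda'=-\frac12-2\lambda$. By Itô's formula, (12) and (13), the drift of $e^{\Psi+\lambda V}$ is at most
$$e^{\Psi+\lambda V}\,V\Big[\lambda'+\frac12\Big\{\frac12+3\lambda+\Big(\frac12+\frac\lambda8\Big)^2\Big\}\Big]\le0.$$
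The process is bounded, so it is a supermartingale. At $s=0$ we have $R=A$, $\Psi=0$ and, since $A$ has zero diagonal, $V=\sum A_{ij}^4$. Comparing $s=1$ with $s=0$ gives
$$\mathrm Ee^{\Psi(1)}\le\exp\Big\{\lambda(0)\sum A_{ij}^4\Big\}\le\exp\Big(2\sum A_{ij}^4\Big).\qquad\square$$
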